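\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\bilin#1#2{\left\langle#1,\,#2\right\rangle}
\def\CAT{{\rm CAT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\smallskip\par{\sc Proof.}\enspace}%
{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
\LARGE
{\sf A Dimension Threshold for Alternating Projections\\ \medskip
in $\CAT(\kappa)$ Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
We consider finitely many closed convex sets with a common point in a
complete $\CAT(\kappa)$ space of diameter less than $\pi/(2\sqrt\kappa)$.
If the space has dimension at most two, then the iterated projections, taken
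in any order, converge strongly without any regularity or compactness.
We construct a three-dimensional space, smooth away from one point, in which
the alternating projections between two convex surfaces have no convergent
subsequence. Dimension is also detected quantitatively. For $N$ alternating
projections, the worst ratio of the squared displacement to the decrease of the
squared distance to a common point stays bounded in dimension at most two,
and has exact order $\log N$ in every such space of higher dimension.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be closed convex sets with a common point, and let $P_A$ and
$P_B$ be the metric projections onto them. The \textit{alternating projection
method} looks for a point of $A\cap B$ by means of the sequence
\begin{equation}\label{eqn:AP}
x_{2n-1}=P_A(x_{2n-2}),\quad x_{2n}=P_B(x_{2n-1}),\qquad n\in\mathbb{N}.
\end{equation}
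In a Hilbert space this sequence converges in norm when $A$ and $B$ are
subspaces (von Neumann \cite{Neumann50}), and weakly in general (Bregman
\cite{Bregman65}). Hundal \cite{Hundal04} showed that norm convergence can
fail; see \cite{MR03,BT26} for simpler constructions. When the order of the
projections is unrestricted, it can fail even for three subspaces \cite{KP17}.
All these counterexamples are necessarily infinite-dimensional.

Ba\v{c}\'{a}k, Searston and Sims \cite{BSS12} carried Bregman's theorem over to
$\CAT(0)$ spaces. Choi, Ji and Lim \cite{CJL16} treated complete $\CAT(\kappa)$
spaces with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$. They proved
that \eqref{eqn:AP} is asymptotically regular and $\Delta$-convergent, and that
it converges strongly if the pair $A,B$ is boundedly regular or if one of the
sets is locally compact. Later results on strong convergence of the method
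likewise assume compactness or some regularity of the intersection, see, e.g.,
\cite{BLL21,LLN21}. A $\CAT(\kappa)$ space of finite dimension need not be
locally compact, as is shown by $\mathbb{R}$-trees, non-discrete Euclidean
buildings and locally infinite polyhedral complexes. So these results leave open
whether a bound on the dimension can take the place of compactness.

Projections in positive curvature may expand distances, and the arguments of
\cite{CJL16} rest instead on property (P1) of Ariza-Ruiz, L\'opez-Acedo and
Nicolae \cite{ARLAN15}: a projection $T$ satisfies
\begin{equation}\label{eqn:P1}
d(x,Tx)^2\le \Lambda\left(d(x,p)^2-d(Tx,p)^2\right),\qquad p\in{\rm Fix}(T),
\end{equation}
with $\Lambda$ depending only on the space. A product of $N$ projections onto
intersecting sets inherits \eqref{eqn:P1} with the constant $N\Lambda$. If the
constant can be made independent of $N$, then strong convergence follows at once.
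Estimates of this kind for linear subspaces were studied by Sakai \cite{Sakai95}
and by Kirchheim, Kopeck\'a and M\"uller \cite{KKM09}.

The purpose of this paper is to determine how far the results of \cite{CJL16}
can be improved in these two directions. We keep the hypotheses of
\cite{CJL16} on the space, and the sets always have a common point. We show that
in dimension at most two, all products of projections onto $k$ closed convex
sets satisfy \eqref{eqn:P1} with a constant independent of their length.
Hence they converge strongly, in whatever order the projections are taken.
Dimension two is the limit in two senses. First, in \textit{every} space of
dimension at least three, the best constant in \eqref{eqn:P1} for $N$
alternating projections, over all pairs of sets, has exact order $\log N$.
Secondly, there is a three-dimensional $\CAT(-1)$ space of arbitrarily small
diameter, in which local compactness fails at a single point, where
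\eqref{eqn:AP} has no convergent subsequence. To our knowledge, neither the
convergence in dimension two nor a finite-dimensional counterexample has
appeared in the literature.

The paper is arranged as follows. Section 2 collects facts on projections,
dimension and cones. In Section 3, we prove the uniform estimate and the strong
convergence in dimension at most two (Theorem \ref{thm:dim two} and Corollary
\ref{coro:strong}), and we improve the rate of asymptotic regularity there
(Theorem \ref{thm:length}). In Section 4, we prove the logarithmic bounds
(Theorem \ref{thm:log}) and construct the counterexample
(Theorem \ref{thm:example}).

\section{Preliminary}

\subsection{Projections in $\CAT(\kappa)$ spaces}

We refer to \cite{BH99} for the basic theory. Throughout, $\kappa>0$,
$D_\kappa=\pi/\sqrt\kappa$, and $(M,d)$ is a complete $\CAT(\kappa)$ space with
$0<{\rm diam}(M)<D_\kappa/2$. We put
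\[
D=\sqrt\kappa\,{\rm diam}(M),\qquad c_M=\frac{D}{\tan D}\in(0,1).
\]
By rescaling, we may take $\kappa=1$ in the proofs.

Points $x,y\in M$ are joined by a unique geodesic
$\gamma_{x,y}:[0,1]\to M$, with image $[x,y]$, and it depends continuously on $x$
and $y$. Hence non-empty convex sets are contractible. All balls in $M$ are
convex. Moreover,
\begin{equation}\label{eqn:radial}
d(\gamma_{p,x}(t),\gamma_{p,y}(t))\le d(x,y),\qquad p,x,y\in M,\quad t\in[0,1].
\end{equation}
This follows from the $\CAT(1)$ inequality, since the map
$(r,\omega)\mapsto(tr,\omega)$, in polar coordinates about the center of an open
hemisphere, is $1$-Lipschitz on that hemisphere.

If $C\subseteq M$ is non-empty, closed and convex, then each $x\in M$ has a unique
nearest point $P_C(x)\in C$. The angle at $P_C(x)$ between $x$ and any $z\in C$ is
at least $\pi/2$ whenever it is defined \cite[Proposition 3.5]{EFL09}. The next
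lemma is a standard consequence, cf. \cite{ARLAN15,CJL16}.

\begin{lemma}\label{lem:projection}
Let $C\subseteq M$ be closed and convex, $x\in M$ and $z\in C$. Then
\begin{align}
c_M\,d(x,P_C(x))^2&\le d(x,z)^2-d(P_C(x),z)^2,\label{eqn:proj1}\\
c_M\,d(P_C(x),z)^2&\le d(x,z)^2-d(x,P_C(x))^2.\label{eqn:proj2}
\end{align}
\end{lemma}
\begin{proof}
Let $\kappa=1$. Angle comparison and the spherical law of cosines give
\begin{equation}\label{eqn:cos}
\cos d(x,z)\le\cos d(x,P_C(x))\,\cos d(P_C(x),z).
\end{equation}
Write this as $\Phi(a)+\Phi(b)\le\Phi(c)$, where $\Phi(t)=-2\log\cos t$,
$c=d(x,z)$, and $a,b$ are the other two distances in either order. Then $b\le c$.
Since $2t\le\Phi'(t)\le2t/c_M$ on $[0,D]$, we obtain
$a^2\le\Phi(c)-\Phi(b)\le(c^2-b^2)/c_M$.
\end{proof}

Let $A_1,\dots,A_k\subseteq M$ be closed convex sets with a common point $p$.
An \textit{orbit} of these sets is a finite or infinite sequence
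$x_0,x_1,\dots$ with
\[
x_n=P_{A_{i_n}}(x_{n-1}),\qquad i_n\in\{1,\dots,k\}.
\]
By \eqref{eqn:proj1}, an orbit is \textit{Fej\'er monotone}: its distance to each
point of $\bigcap_iA_i$ is non-increasing. Also,
\begin{equation}\label{eqn:energy}
c_M\sum_{n=1}^Nd(x_{n-1},x_n)^2\le d(x_0,p)^2-d(x_N,p)^2.
\end{equation}
We denote by $\Lambda_{k,N}(M)$ the least $\Lambda\ge0$ such that
\[
d(x_0,x_N)^2\le\Lambda\left(d(x_0,p)^2-d(x_N,p)^2\right)
\]
for all choices of $A_1,\dots,A_k$, of $p\in\bigcap_iA_i$ and of an orbit
$x_0,\dots,x_N$. By \eqref{eqn:energy} and the Cauchy--Schwarz inequality,
$\Lambda_{k,N}(M)\le N/c_M$.

For the sequence \eqref{eqn:AP} we write $r_n=d(x_{n-1},x_n)$ and
$s_n=d(x_n,x_{n+2})$. Taking $x=x_{n+1}$ and $z=x_n$ in \eqref{eqn:proj2}, we get
\begin{equation}\label{eqn:two steps}
c_M\,s_n^2\le r_{n+1}^2-r_{n+2}^2,\qquad n\ge1.
\end{equation}
In particular $r_2\ge r_3\ge\cdots$, so that $r_n=O(n^{-1/2})$ by
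\eqref{eqn:energy}. Furthermore,
$\sum_{n=m}^{2m-1}s_n\le\sqrt{m/c_M}\;r_m$ for $m\ge2$. Summing over $m=2^i$ and
using Cauchy's condensation test, we see that
\begin{equation}\label{eqn:Dini}
\sum_{n=1}^\infty\frac{r_n}{\sqrt n}<\infty
\quad\Longrightarrow\quad\sum_{n=1}^\infty s_n<\infty .
\end{equation}

\subsection{Dimension of $\CAT(\kappa)$ spaces}

The \textit{dimension} $\dim X$ of a $\CAT(\kappa)$ space $X$ is the supremum of
the covering dimensions of its compact subsets. For manifolds and polyhedral
complexes it is the usual dimension.

\begin{proposition}{\rm \cite[Theorem A]{Kleiner99}}\label{pro:Kleiner}
For a complete $\CAT(\kappa)$ space $X$, each of the following equals $\dim X$:
\begin{itemize}
\item[\rm(i)] the supremum of the $n$ such that the singular homology group
$H_n(U,V)$ is non-zero for some open sets $V\subseteq U\subseteq X$;
\item[\rm(ii)] the supremum of the $n$ such that the unit sphere
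$\mathbb{S}^{n-1}$ embeds isometrically in the (completed) space of directions at
some point of $X$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{coro:dimension}
\begin{itemize}
\item[\rm(i)] If $n\ge1$ and $\dim M\le n$, then $H_n(U)=0$ for every open set
$U\subseteq M$.
\item[\rm(ii)] If $\dim M\ge3$, then for every finite set $S\subset\mathbb{R}^3$
and every $\eta>0$ there exist $\lambda>0$ and $f:S\to M$ such that
\[
\bigl|\,d(f(Y),f(Z))-\lambda|Y-Z|\,\bigr|\le\lambda\eta,\qquad Y,Z\in S.
\]
\end{itemize}
\end{corollary}
\begin{proof}
(i) The outer terms of the exact sequence $H_{n+1}(M,U)\to H_n(U)\to H_n(M)$
vanish.

(ii) Choose $o\in M$ whose space of directions contains $\mathbb{S}^2$. For each
non-zero $Z\in S$, choose a unit speed geodesic $\sigma_Z$ issuing from $o$ in a
direction close to $Z/|Z|$. Put $f(Z)=\sigma_Z(\lambda|Z|)$, and $f(0)=o$.
As $\lambda\to0$, the quotient $d(f(Y),f(Z))/\lambda$ tends to the third side of
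the Euclidean triangle with sides $|Y|,|Z|$ and included angle
$\angle(\sigma_Y,\sigma_Z)$. This is arbitrarily close to $|Y-Z|$ if the
directions are chosen close enough.
\end{proof}

\subsection{Cones}

Let $Y$ be a complete $\CAT(1)$ space, of any diameter. The \textit{Euclidean
cone} $C_0Y$ and the \textit{hyperbolic cone} $C_{-1}Y$ are obtained from
$[0,\infty)\times Y$ by collapsing $\{0\}\times Y$ to a point, the vertex.
The distance $\delta$ from $(t,u)$ to $(t',u')$ is given, respectively, by
\[
\delta^2=t^2+t'^2-2tt'\cos\alpha,\qquad
\cosh\delta=\cosh t\cosh t'-\sinh t\sinh t'\cos\alpha,
\]
where $\alpha=\min\{\pi,d(u,u')\}$. Both cones are complete. By Berestovskii's
theorem \cite[II.3.14]{BH99}, $C_0Y$ is $\CAT(0)$ and $C_{-1}Y$ is $\CAT(-1)$.

Let $Z\subseteq Y$ be closed and convex. The cone over $Z$ is a complete geodesic
subspace of the cone over $Y$, so it is closed and convex. Suppose that $v$ is a
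nearest point of $Z$ to $u$ and that $\rho=d(u,v)<\pi/2$. Minimizing $\delta$
first in $u'$ and then in $t'$ shows that the projection of $(t,u)$ onto the
cone over $Z$ is $(t',v)$, where
\begin{equation}\label{eqn:cone projection}
t'=t\cos\rho\ \text{ in }C_0Y,\qquad
\tanh t'=\tanh t\,\cos\rho\ \text{ in }C_{-1}Y.
\end{equation}

\section{Alternating Projections in Dimension at Most Two}

We begin with a substitute for bounded regularity. A point which is close to each
of several convex sets may be far from their intersection. The next lemma shows
that in dimension two this cannot happen if the point can travel along a sphere
about a common point while staying close to all the sets. The vanishing of
homology above the dimension is used in a similar spirit in the study of
quasiflats \cite{BKS16}.

\begin{lemma}\label{lem:key}
Suppose that $\dim M\le2$. Let $A_1,\dots,A_k\subseteq M$ be closed convex sets
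containing $p$, and let $\epsilon>0$. Let $x_0,\dots,x_m\in M$ satisfy
\[
d(x_{j-1},x_j)\le\epsilon,\qquad d(x_j,A_i)\le\epsilon,\qquad
|d(x_j,p)-d(x_0,p)|\le\epsilon
\]
for all applicable $i$ and $j$. If $d(x_0,x_m)>14\epsilon$, then there is a point
$q\in\bigcap_iA_i$ with $d(x_0,q)=7\epsilon$.
\end{lemma}
\begin{proof}
Define $\varphi=(\varphi_1,\varphi_2):M\to\mathbb{R}^2$ by
\[
\varphi_1(z)=d(x_0,p)-d(z,p)-4\epsilon,\qquad \varphi_2(z)=d(z,x_0)-7\epsilon,
\]
and put $F=\varphi^{-1}(0)$. It suffices to show that $F$ meets $\bigcap_iA_i$.
Let $\ell$ be the closed geodesic polygon with successive vertices
$p,x_0,x_1,\dots,x_m,p$.

On $[p,x_0]$ we have $\varphi_1-\varphi_2=3\epsilon$. At each $x_j$ we have
$\varphi_1\le-3\epsilon$. For $z\in[x_m,p]$,
\[
\varphi_1(z)+\varphi_2(z)
=d(x_0,p)-d(x_m,p)+d(x_m,z)+d(z,x_0)-11\epsilon>2\epsilon .
\]
Since $\varphi_1$ and $\varphi_2$ are $1$-Lipschitz, it follows that
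\begin{equation}\label{eqn:three regions}
\begin{array}{ll}
\varphi_1-\varphi_2>0&\text{within distance $\epsilon$ of }[p,x_0],\\
\varphi_1<0&\text{within distance $2\epsilon$ of }\{x_0,\dots,x_m\},\\
\varphi_1+\varphi_2>0&\text{within distance $\epsilon$ of }[x_m,p].
\end{array}
\end{equation}
These three regions cover $\ell$ and miss $F$.

We first show that $[\ell]\ne0$ in $H_1(M\setminus F)$. By
\eqref{eqn:three regions}, the loop $\varphi\circ\ell$ consists of three arcs,
each lying in an open half-plane which misses the origin. So it is homotopic in
$\mathbb{R}^2\setminus\{0\}$ to the triangle with vertices $\varphi(p)$,
$\varphi(x_0)$, $\varphi(x_m)$, whose sides lie in the same half-planes. The
first two sides miss the ray $\{0\}\times(0,\infty)$. We have $\varphi_1(x_m)<0$,
and $\varphi_1(p)>0$ because $p$ lies in the first and the third region. Hence
the third side crosses this ray exactly once. Thus $\varphi\circ\ell$ has winding
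number $\pm1$ about the origin, and $[\ell]\neq0$.

Next, let $\ell_i\subseteq A_i$ be the closed polygon with vertices
$p,P_{A_i}(x_0),\dots,P_{A_i}(x_m),p$. Join corresponding points of corresponding
edges of $\ell$ and $\ell_i$ by geodesics. For the two edges at $p$, this homotopy
stays in the first and the third region of \eqref{eqn:three regions}, by
\eqref{eqn:radial}. For the edge $[x_{j-1},x_j]$, it stays in the closed ball of
radius $2\epsilon$ about $x_j$, which is convex and contains the four endpoints.
Therefore $\ell$ is homotopic to $\ell_i$ in $M\setminus F$.

Suppose now that $F\cap\bigcap_iA_i=\emptyset$. The closed sets
\[
F_i=\Bigl\{z\in F\ \Big|\ d(z,A_i)=\max_{1\le j\le k}d(z,A_j)\Bigr\}
\]
have union $F$, and $F_i\cap A_i=\emptyset$. As $A_i$ is contractible, we get
$[\ell]=[\ell_i]=0$ in $H_1(M\setminus F_i)$ for every $i$. For any open sets
$U,V\subseteq M$, the first term of the Mayer--Vietoris sequence
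\[
H_2(U\cup V)\longrightarrow H_1(U\cap V)\longrightarrow H_1(U)\oplus H_1(V)
\]
vanishes by Corollary \ref{coro:dimension} (i). So a $1$-cycle which bounds in $U$
and in $V$ bounds in $U\cap V$. By induction, $\ell$ bounds in
$\bigcap_i(M\setminus F_i)=M\setminus F$, which is a contradiction.
\end{proof}

We combine the lemma with an induction on the number of sets, a device familiar
from the work of Amemiya and Ando \cite{AA65}.

\begin{theorem}\label{thm:dim two}
Let $M$ be a complete $\CAT(\kappa)$ space with ${\rm diam}(M)<D_\kappa/2$ and
$\dim M\le2$. Let $x_0,\dots,x_N$ be an orbit of $k$ closed convex sets with a
common point $p$. Then
\begin{equation}\label{eqn:main estimate}
d(x_0,x_N)\le30^{k-1}\max\Bigl\{d(x_0,p)-d(x_N,p),\
\max_{1\le n\le N}d(x_{n-1},x_n)\Bigr\}.
\end{equation}
Consequently, $\Lambda_{k,N}(M)\le900^{k-1}/c_M$ for all $k$ and $N$.
\end{theorem}
\begin{proof}
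Denote the maximum in \eqref{eqn:main estimate} by $\delta$; we may assume that
$\delta>0$. By Fej\'er monotonicity, this quantity does not increase when we pass
to a block of consecutive terms of the orbit. For $k=1$ we have $x_N=x_1$, and
\eqref{eqn:main estimate} is clear.

Let $k\ge2$, assume \eqref{eqn:main estimate} for $k-1$ sets, and put
$\epsilon=(30^{k-2}+1)\delta$. We may suppose that all $k$ indices occur among
$i_1,\dots,i_N$. Let $m\ge0$ be the largest integer such that they all occur among
$i_{m+1},\dots,i_N$. The block $x_{m+1},\dots,x_N$ is an orbit of $k-1$ sets, and
so $d(x_m,x_N)\le\epsilon$.

Given $j\le m$ and $i\le k$, let $n>j$ be the first integer with $i_n=i$. The block
$x_j,\dots,x_{n-1}$ is also an orbit of $k-1$ sets, whence
\[
d(x_j,A_i)\le d(x_j,x_{n-1})+d(x_{n-1},x_n)\le\epsilon .
\]
Thus $x_0,\dots,x_m$ satisfy the three inequalities in Lemma \ref{lem:key}. If
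$d(x_0,x_m)>14\epsilon$, then the point $q$ given by that lemma satisfies
\[
d(x_0,x_m)\le d(x_0,q)+d(x_m,q)\le2d(x_0,q)=14\epsilon
\]
by Fej\'er monotonicity, which is absurd. Hence
$d(x_0,x_N)\le15\epsilon\le30^{k-1}\delta$.

Finally, $c_M\delta^2\le d(x_0,p)^2-d(x_N,p)^2$, by \eqref{eqn:energy} and the
inequality $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$. This gives the last assertion.
\end{proof}

\begin{corollary}\label{coro:strong}
Let $M$ be as in Theorem \ref{thm:dim two}. Every infinite orbit of finitely many
closed convex sets with a common point converges strongly, and its limit belongs
to each set which is used infinitely often. In particular, if
$A\cap B\ne\emptyset$, then \eqref{eqn:AP} converges to a point of $A\cap B$.
\end{corollary}
\begin{proof}
For $m<n$ we have
$c_M\,d(x_m,x_n)^2\le900^{k-1}(d(x_m,p)^2-d(x_n,p)^2)$, and $\{d(x_n,p)\}$
converges. So $\{x_n\}$ is a Cauchy sequence. The assertion on the limit holds
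because the sets are closed.
\end{proof}

\begin{remark}\label{rem:extensions}
\upshape
(i) Theorem \ref{thm:dim two} and Corollary \ref{coro:strong} hold in every
complete $\CAT(0)$ space of dimension at most two, bounded or not, with $c_M$
replaced by $1$. Indeed, an orbit stays in a closed ball about $p$, this ball is
$\CAT(\kappa)$ for all $\kappa>0$, and we may let $\kappa\to0$.

(ii) For $k=2$, the estimate \eqref{eqn:main estimate} and the strong convergence
also hold when $\dim A_1\le1$, whatever the dimension of $M$. In that case
$H_1(A_1\setminus F)=0$ by Corollary \ref{coro:dimension} (i) applied to $A_1$.
So $[\ell]=[\ell_1]=0$ in $H_1(M\setminus F)$, and the proof of Lemma
\ref{lem:key} shows directly that $d(x_0,x_m)\le14\epsilon$.

(iii) We do not know the optimal dependence on $k$ in Theorem \ref{thm:dim two}.
\end{remark}

Since \eqref{eqn:main estimate} is linear in the decrease of $d(\cdot,p)$, it also
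improves the bound $\sum r_n^2<\infty$ on which the asymptotic regularity in
\cite{CJL16} is based. In Euclidean spaces, finite length of the sequence
$\{x_{2n}\}$ follows from the work of B\"ohm and Daniilidis \cite{BD22}, and
its relation to decay rates is studied for gradient flows in \cite{SW23}.

\begin{theorem}\label{thm:length}
Let $M$ be as in Theorem \ref{thm:dim two}, and let $A,B\subseteq M$ be closed
convex sets with $A\cap B\ne\emptyset$. Then the sequence \eqref{eqn:AP} satisfies
\[
\sum_{n=1}^\infty\frac{d(x_{n-1},x_n)}{\sqrt n}<\infty
\qquad\text{and}\qquad\sum_{n=1}^\infty d(x_n,x_{n+2})<\infty .
\]
\end{theorem}
\begin{proof}
Let $\kappa=1$ and $p\in A\cap B$. Put $t_n=\prod_{j=1}^n\cos r_j$ and
$X_n=(t_n,x_n)\in C_0M$, and write $|XY|$ for the distance in $C_0M$. By
\eqref{eqn:cone projection}, $\{X_n\}$ is the sequence of alternating projections
onto the cones over $A$ and $B$. By \eqref{eqn:cos}, $t_n\ge\cos d(x_0,p)>0$. So
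$R_n:=|X_{n-1}X_n|=t_{n-1}\sin r_n$ is comparable to $r_n$, and it is
non-increasing for $n\ge2$.

Let $j,n\ge1$ have the same parity. The obtuse angle property of projections in
the $\CAT(0)$ space $C_0M$ gives
\[
|X_jX_{n+1}|^2\ge R_{j+1}^2+|X_{j+1}X_{n+1}|^2,\qquad
|X_{j+1}X_n|^2\ge R_{j+2}^2+|X_{j+2}X_n|^2 .
\]
In a $\CAT(0)$ space, the sum of the squared diagonals of a quadrilateral is at
most the sum of its squared sides (see \cite{BN08}). Hence
\[
|X_jX_{n+1}|^2+|X_{j+1}X_n|^2\le R_{j+1}^2+|X_{j+1}X_{n+1}|^2+R_{n+1}^2+|X_jX_n|^2 .
\]
Together these give $R_{j+2}^2-R_{n+1}^2\le|X_jX_n|^2-|X_{j+2}X_n|^2$. Let $m=2^i$
with $i\ge1$, take $n=4m$, and sum over $j=m,m+2,\dots,2m-2$. We obtain
\[
\frac m2\left(R_{2m}^2-R_{4m}^2\right)\le\delta_i^2,\qquad\delta_i:=|X_mX_{4m}|.
\]
In terms of the bounded sequence $b_i=2^{i/2}R_{2^i}$, this implies
\begin{equation}\label{eqn:recursion}
b_{i+1}\le\frac{b_{i+2}}{\sqrt2}+2\delta_i .
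\end{equation}
On the other hand, \eqref{eqn:main estimate} yields
\[
\delta_i\le t_m-t_{4m}+d(x_m,x_{4m})
\le t_m-t_{4m}+30\bigl(d(x_m,p)-d(x_{4m},p)+r_m\bigr).
\]
The differences telescope and $r_m=O(2^{-i/2})$, so $\sum\delta_i<\infty$.
Summing \eqref{eqn:recursion} over $1\le i\le I$ gives
$(1-2^{-1/2})\sum_{i=2}^{I+1}b_i\le b_{I+2}+2\sum\delta_i$. Thus
$\sum b_i<\infty$, which is equivalent to $\sum r_n/\sqrt n<\infty$. The second
assertion follows from \eqref{eqn:Dini}.
\end{proof}

\section{Alternating Projections in Dimension at Least Three}

We first construct a finite configuration in $\mathbb{R}^3$. Two coordinates carry
a zigzag between two disjoint convex sets. The third is used to give the sets a
remote common point.

\begin{lemma}\label{lem:configuration}
For every $N\ge2$ there are points $X_0,\dots,X_N\in\mathbb{R}^3$ such that
\begin{itemize}
\item[\rm(i)] $\bilin{X_n-X_{n-1}}{Z-X_n}>0$ for $1\le n\le N$, whenever $Z=0$, or
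$Z=X_m$ with $m\ne n$ and $m\equiv n\pmod2$;
\item[\rm(ii)] $|X_0-X_N|^2>\dfrac{\log N}{32}\left(|X_0|^2-|X_N|^2\right)>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $t_0=0$. Writing $a_n=e^{-t_n}$, define $t_n>t_{n-1}$ by the equation
\[
\tau_n:=t_n-t_{n-1}=a_n(a_n+a_{n-1}).
\]
It has a unique solution, because the right side is positive and decreasing in
$t_n$. Let $u_n=(t_n,(-1)^na_n)\in\mathbb{R}^2$. Then
$u_n-u_{n-1}=(a_n+a_{n-1})(a_n,(-1)^n)$. If $m\ne n$ has the parity of $n$, then
strict convexity of $e^{-t}$ gives
\begin{equation}\label{eqn:planar}
\bilin{u_n-u_{n-1}}{u_m-u_n}=(a_n+a_{n-1})\bigl(a_n(t_m-t_n)+a_m-a_n\bigr)>0 .
\end{equation}
From $\tau_n\le2a_n\le2e^{-\tau_n}$ we get $\tau_n<1$, and so $a_{n-1}\le3a_n$.
Therefore $|u_n-u_{n-1}|^2\le2(a_n+a_{n-1})^2\le8\tau_n$, and
\[
E_n:=\sum_{j=1}^n|u_j-u_{j-1}|^2\le8t_n .
\]
Also $e^{2t_n}-e^{2t_{n-1}}=2\sinh\tau_n/(a_na_{n-1})\ge2$, whence
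$t_N>\frac12\log N$.

For $h>0$, put
\[
X_n=\left(u_n,\ h-\frac{|u_n|^2+2E_n}{2h}\right).
\]
As $h\to\infty$, we have $X_n-X_m\to(u_n-u_m,0)$ and $|X_n|^2-h^2\to-2E_n$. By
\eqref{eqn:planar}, (i) holds for $Z=X_m$ when $h$ is large. It holds for $Z=0$ as
well, since
\[
2\bilin{X_n-X_{n-1}}{-X_n}=|X_{n-1}|^2-|X_n|^2-|X_n-X_{n-1}|^2
\longrightarrow|u_n-u_{n-1}|^2>0 .
\]
Finally,
\[
\frac{|X_0-X_N|^2}{|X_0|^2-|X_N|^2}\longrightarrow\frac{|u_0-u_N|^2}{2E_N}
\ge\frac{t_N}{16}>\frac{\log N}{32},
\]
which gives (ii) for large $h$.
\end{proof}

A space of dimension at least three need only contain approximate copies of this
configuration. To transfer it, we use convex sets which are finite intersections
of balls.

\begin{theorem}\label{thm:log}
Let $M$ be a complete $\CAT(\kappa)$ space with ${\rm diam}(M)<D_\kappa/2$ and
$3\le\dim M\le\infty$. Then for every $N\ge2$,
\[
\frac{\log N}{32}\le\Lambda_{2,N}(M)\le\frac{6+2\log N}{c_M^2}.
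\]
\end{theorem}
\begin{proof}
We start with the upper bound. Projections are idempotent, so it is enough to
consider an alternating orbit with $N\geq 2$ steps. Put
$E=d(x_0,p)^2-d(x_N,p)^2$. By \eqref{eqn:two steps}, summation by parts and
\eqref{eqn:energy},
\[
c_M\sum_{n=1}^{N-2}n\,s_n^2\le\sum_{n=1}^{N-2}r_{n+1}^2\le\frac E{c_M};
\]
compare \cite[Theorem 3.1]{BT26} for Hilbert spaces. The Cauchy--Schwarz
inequality gives $(\sum_{n=1}^{N-2}s_n)^2\le(1+\log N)E/c_M^2$ and
$(r_1+r_2)^2\le2E/c_M$. Since
$d(x_0,x_N)\le r_1+r_2+\sum_{n=1}^{N-2}s_n$, the upper bound follows.

For the lower bound, take $X_0,\dots,X_N$ from Lemma \ref{lem:configuration}, and
put
\[
Z_n=X_n+L\,\frac{X_n-X_{n-1}}{|X_n-X_{n-1}|},\qquad1\le n\le N.
\]
By (i) of that lemma, we can fix $L>0$ so large that, for each $n$, the closed ball
of radius $L$ about $Z_n$ contains $0$ and every $X_m$ with $m\equiv n\pmod 2$.
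Note that $|X_{n-1}-Z_n|=L+|X_n-X_{n-1}|$.

Let $S$ consist of $0$ and all the points $X_n$ and $Z_n$. For $\eta>0$, take
$\lambda$ and $f$ from Corollary \ref{coro:dimension} (ii). Let $K_n\subseteq M$ be
the closed ball of radius $\lambda(L+\eta)$ about $f(Z_n)$, and set
\[
A=\bigcap_{n\text{ odd}}K_n,\qquad B=\bigcap_{n\text{ even}}K_n .
\]
These sets are closed and convex, and both contain $p=f(0)$. Moreover $f(X_n)$
lies in $A$ for odd $n$ and in $B$ for even $n$. Let $\{x_n\}$ be the sequence
\eqref{eqn:AP} with $x_0=f(X_0)$.

We claim that $d(x_n,f(X_n))/\lambda\to0$ as $\eta\to0$, for $0\le n\le N$. This is
trivial for $n=0$. If it holds for $n-1$, then
\[
d(x_{n-1},f(X_n))=\lambda\bigl(|X_n-X_{n-1}|+o(1)\bigr),
\]
while $x_n\in K_n$ implies that
\[
d(x_{n-1},x_n)\ge d(x_{n-1},f(Z_n))-\lambda(L+\eta)
=\lambda\bigl(|X_n-X_{n-1}|+o(1)\bigr).
\]
Now \eqref{eqn:proj2}, with $x=x_{n-1}$ and $z=f(X_n)$, proves the claim for $n$.
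Consequently, as $\eta\to0$,
\[
\frac{d(x_0,x_N)^2}{d(x_0,p)^2-d(x_N,p)^2}\longrightarrow
\frac{|X_0-X_N|^2}{|X_0|^2-|X_N|^2}>\frac{\log N}{32},
\]
which proves the lower bound.
\end{proof}

Theorems \ref{thm:dim two} and \ref{thm:log} together characterize the spaces of
dimension at most two.

\begin{corollary}
For a complete $\CAT(\kappa)$ space $M$ with ${\rm diam}(M)<D_\kappa/2$, the
following are equivalent:
\begin{itemize}
\item[\rm(i)] $\dim M\le2$;
\item[\rm(ii)] $\sup_N\Lambda_{k,N}(M)<\infty$ for every $k$;
\item[\rm(iii)] $\Lambda_{2,N}(M)=o(\log N)$ as $N\to\infty$.
\end{itemize}
\end{corollary}

For instance, the corollary separates the two examples in \cite{CJL16}. The
constants are bounded on small balls in the pure state space $\mathbb{S}^2$ of
$M_2(\mathbb{C})$, and unbounded on small balls in $SU(2)\cong\mathbb{S}^3$.

The sets in Theorem \ref{thm:log} depend on $N$, and in a compact space each
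individual sequence \eqref{eqn:AP} still converges. We finish by showing that
convergence itself can fail in dimension three. The use of two cones which approach
each other faster than exponentially comes from Hundal's example
\cite{Hundal04,MR03}; the convergent integral below plays the role of condition
(4c) in \cite{BT26}. In place of infinitely many orthogonal directions, we use a
space of directions which is an unbounded surface.

\begin{theorem}\label{thm:example}
There is a complete $\CAT(-1)$ space $X$ of dimension three, with a point $p$ and
two closed convex subsets $A,B$ of dimension two, such that:
\begin{itemize}
\item[\rm(i)] $X\setminus\{p\}$ is locally isometric to a smooth Riemannian
manifold;
\item[\rm(ii)] $A\cap B=\{p\}$, and every geodesic segment in $A$ (resp.\ $B$)
extends to a geodesic line in $A$ (resp.\ $B$);
\item[\rm(iii)] for every $R>0$ there is a point $x_0$ with $d(x_0,p)=R$ for which
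the sequence \eqref{eqn:AP} has no convergent subsequence.
\end{itemize}
Hence, for every $\kappa>0$, strong convergence of \eqref{eqn:AP} with
$A\cap B\neq\emptyset$ fails in some complete three-dimensional $\CAT(\kappa)$
space of arbitrarily small diameter.
\end{theorem}
\begin{proof}
Let $\Sigma$ be $\mathbb{R}^2$ with the complete Riemannian metric
\[
d\theta^2+g(\theta)^2dy^2,\qquad g(\theta)=e^{-\sinh\theta}.
\]
Its curvature is $-g''/g=\sinh\theta-\cosh^2\theta<0$. So $\Sigma$ is $\CAT(0)$, and
in particular $\CAT(1)$. Since the coordinate $\theta$ is $1$-Lipschitz,
$\Gamma_0=\{y=0\}$ and $\Gamma_1=\{y=1\}$ are disjoint geodesic lines. Let
$X=C_{-1}\Sigma$, with vertex $p$, and let $A$ and $B$ be the cones over $\Gamma_1$
and $\Gamma_0$, respectively.

Away from $p$, the metric of $X$ is locally that of $(0,\infty)\times\mathbb{R}^2$
with
\[
dt^2+\sinh^2t\,\left(d\theta^2+g(\theta)^2dy^2\right),
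\]
and $A$ and $B$ are locally isometric to the hyperbolic plane. This gives (i), and
the dimensions follow from the countable sum theorem for covering dimension. A
geodesic of $A$ or $B$ which arrives at $p$ can be continued along any ray of the
same cone at angular distance at least $\pi$. So geodesics of $A$ and $B$ extend
locally at every point, and (ii) follows by completeness.

To prove (iii), we first study the alternating projections $u_n$ in $\Sigma$ onto
$\Gamma_1$ and $\Gamma_0$, starting from $u_0=(0,0)$. Let $\theta_n$ be the first
coordinate of $u_n$, and $\rho_n=d(u_{n-1},u_n)$. Crossing from one line to the
other with $\theta$ fixed shows that $\rho_n\le g(\theta_{n-1})$. Let
$(\theta(s),y(s))$, $0\le s\le1$, be the geodesic from $u_n$ back to $u_{n-1}$. It
leaves the line through $u_n$ at a right angle, and so
\[
\theta'(0)=0,\qquad\theta''=-g(\theta)^2\cosh\theta\,(y')^2,\qquad
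g(\theta)^2y'={\rm const}.
\]
Thus $\theta(s)$ is non-increasing. It follows that $\theta_n\ge\theta_{n-1}\ge0$
and $\rho_n\le g(\theta_{n-1})\le1$ for all $n$, and that
\[
\theta_{n-1}\le\theta(s)\le\theta_n\le\theta_{n-1}+g(\theta_{n-1}).
\]
Since $\cosh a\le1+\sinh a\le1/g(a)$ for $a\ge0$, we have
\[
0\le\sinh\theta(s)-\sinh\theta_{n-1}\le g(\theta_{n-1})\cosh(\theta_{n-1}+1)\le e<3 .
\]
Hence $e^{-3}g(\theta_{n-1})\le g(\theta(s))\le g(\theta_{n-1})$. As
$g(\theta)^2y'$ is constant and $\int_0^1|y'|\,ds=1$, this gives $|y'|\ge e^{-6}$.
Integrating the equation for $\theta''$ twice, we obtain
\begin{equation}\label{eqn:drift}
\theta_n-\theta_{n-1}\ge\beta\,g(\theta_{n-1})^2\cosh\theta_{n-1},\qquad
\beta=\tfrac12e^{-18}.
\end{equation}
The right side is bounded away from zero when $\theta_{n-1}$ is bounded, so
$\theta_n\to\infty$. Furthermore, by \eqref{eqn:drift} and
$\theta_n-\theta_{n-1}\le1$,
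\[
\sum_{n=1}^\infty\rho_n^2\le\frac1\beta\sum_{n=1}^\infty
\frac{\theta_n-\theta_{n-1}}{\cosh\theta_{n-1}}
\le\frac e\beta\int_0^\infty\frac{d\theta}{\cosh\theta}<\infty .
\]

Now let $x_0=(R,u_0)\in X$. By \eqref{eqn:cone projection}, the sequence
\eqref{eqn:AP} is
\[
x_n=(t_n,u_n),\qquad\tanh t_n=\tanh R\,\prod_{j=1}^n\cos\rho_j .
\]
Since $\rho_j\le1$ and $\sum\rho_j^2<\infty$, the numbers $t_n$ decrease to a limit
$t_\infty>0$. For fixed $m$ and all large $n$, we have
$d(u_m,u_n)\ge\theta_n-\theta_m\ge\pi$, and therefore
\[
d(x_m,x_n)=t_m+t_n\ge2t_\infty .
\]
So no subsequence is Cauchy, which proves (iii).

For the last assertion, let $M$ be the closed ball of radius $R$ about $p$. It is a
complete three-dimensional $\CAT(\kappa)$ space of diameter $2R$. It contains
$\{x_n\}$, which is therefore also the sequence of alternating projections onto
$A\cap M$ and $B\cap M$.
\end{proof}

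\begin{remark}
\upshape
(i) None of the three dimensions in Theorem \ref{thm:example} can be lowered, by
Corollary \ref{coro:strong} and Remark \ref{rem:extensions}. Local compactness of
$A$ and $B$ fails only at $p$, so \cite[Corollary 3.10]{CJL16} does not allow even
one exceptional point. Also, the closed convex sets of a Hilbert space with the
extension property in (ii) of the theorem are the closed affine subspaces. So the
direct analogue of von Neumann's theorem fails in $X$.

(ii) By \eqref{eqn:Dini}, the example has $\sum r_n/\sqrt n=\infty$. Thus both
conclusions of Theorem \ref{thm:length} fail in dimension three. In particular, the
rate $N(\epsilon)$ of order $\epsilon^{-1}$ printed in
\cite[Theorem 3.4]{CJL16} should be read as $\epsilon^{-2}$, which is what the proof
given there yields. No rate of order $\epsilon^{-\alpha}$ with $\alpha<2$ is
possible in general.
\end{remark}

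\begin{thebibliography}{99}

\bibitem{AA65} I. Amemiya and T. Ando, Convergence of random products of
contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239--244.

\bibitem{ARLAN15} D. Ariza-Ruiz, G. L\'opez-Acedo and A. Nicolae, The asymptotic
behavior of the composition of firmly nonexpansive mappings, J. Optim. Theory
Appl. 167 (2015), 409--429.

\bibitem{BSS12} M. Ba\v{c}\'ak, I. Searston and B. Sims, Alternating projections in
CAT(0) spaces, J. Math. Anal. Appl. 385 (2012), 599--607.

\bibitem{BT26} H. H. Bauschke and T. T. Tung, A family of alternating projection
examples whose Ces\`aro means fail to converge strongly, arXiv:2611.14829.

\bibitem{BLL21} A. B\"erd\"ellima, F. Lauster and D. R. Luke, $\alpha$-firmly
nonexpansive operators on metric spaces, arXiv:2104.11302.

\bibitem{BN08} I. D. Berg and I. G. Nikolaev, Quasilinearization and curvature of
Aleksandrov spaces, Geom. Dedicata 133 (2008), 195--218.

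\bibitem{BKS16} M. Bestvina, B. Kleiner and M. Sageev, Quasiflats in CAT(0)
2-complexes, Algebr. Geom. Topol. 16 (2016), 2663--2676.

\bibitem{BD22} A. B\"ohm and A. Daniilidis, Ubiquitous algorithms in convex
optimization generate self-contracted sequences, J. Convex Anal. 29 (2022),
119--128.

\bibitem{Bregman65} L. M. Bregman, The method of successive projection for finding
a common point of convex sets, Soviet Math. Dokl. 6 (1965), 688--692.

\bibitem{BH99} M. R. Bridson and A. Haefliger, Metric Spaces of Non-Positive
Curvature, Springer, Berlin, 1999.

\bibitem{CJL16} B. J. Choi, U. C. Ji and Y. Lim, Convergences of alternating
projections in CAT($\kappa$) spaces, arXiv:1611.01605.

\bibitem{EFL09} R. Esp\'{\i}nola and A. Fern\'andez-Le\'on, CAT($k$)-spaces, weak
convergence and fixed points, J. Math. Anal. Appl. 353 (2009), 410--427.

\bibitem{Hundal04} H. S. Hundal, An alternating projection that does not converge
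in norm, Nonlinear Anal. 57 (2004), 35--61.

\bibitem{KKM09} B. Kirchheim, E. Kopeck\'a and S. M\"uller, Do projections stay
close together?, J. Math. Anal. Appl. 350 (2009), 859--871.

\bibitem{Kleiner99} B. Kleiner, The local structure of length spaces with
curvature bounded above, Math. Z. 231 (1999), 409--456.

\bibitem{KP17} E. Kopeck\'a and A. Paszkiewicz, Strange products of projections,
Israel J. Math. 219 (2017), 271--286.

\bibitem{LLN21} A. S. Lewis, G. L\'opez-Acedo and A. Nicolae, Local linear
convergence of alternating projections in metric spaces with bounded curvature,
arXiv:2107.00365.

\bibitem{MR03} E. Matou\v{s}kov\'a and S. Reich, The Hundal example revisited,
J. Nonlinear Convex Anal. 4 (2003), 411--427.

\bibitem{Neumann50} J. von Neumann, Functional Operators II: The Geometry of
Orthogonal Spaces, Princeton University Press, 1950.

\bibitem{Sakai95} M. Sakai, Strong convergence of infinite products of orthogonal
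projections in Hilbert space, Appl. Anal. 59 (1995), 109--120.

\bibitem{SW23} J. W. Siegel and S. Wojtowytsch, A qualitative difference between
gradient flows of convex functions in finite- and infinite-dimensional Hilbert
spaces, arXiv:2310.17610.

\end{thebibliography}

\end{document}
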